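\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\NC}{\mathcal N}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\yd}{y^{(d)}}
\newcommand{\yb}{y^{(b)}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\dt}{\,\mathrm dt}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\jump}[1]{[\![#1]\!]}

\title{Two-sided space-time a-posteriori error estimates for 4D-var data assimilation governed by parabolic PDEs}
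\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gr\"a\ss le and Marquardt rewrote the 4D-var problem for a linear, autonomous, self-adjoint parabolic equation with fully observed state as an elliptic problem for the adjoint state. They bounded the error of its time discretization from above. We treat the discretization in both space and time, for square integrable data and any closed convex set of controls. We assume a convex polytope, piecewise polynomial coefficients with Lipschitz diffusion, a shape regular spatial mesh, and a bounded ratio of neighboring time steps. We construct a computable estimator that bounds the error from above and below, up to oscillation terms. The error is measured in the norm of Gr\"a\ss le and Marquardt, augmented by two terms at the initial time. The constants depend neither on the trust coefficient nor on the constraints, and no relation between time step and mesh size is needed. A second upper bound concerns the assimilated initial state alone. It gains a full order in time on quadratically graded grids, and an example shows that this gain is sharp for the time discretization.
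\end{abstract}

\noindent\textbf{Keywords:} Data assimilation, initial control, mixed finite elements, a-posteriori error estimate, efficiency, space-time adaptivity

\noindent\textbf{MSC Classification:} 49K20, 49M41, 65M15, 65M50, 65M60

\section*{Novelty statement}
For the elliptic reformulation of 4D-var in \cite{GM}, and under the assumptions of Section~\ref{sec:mixed}, this paper contributes the following.
\begin{itemize}
\item An a-posteriori estimate for the fully discrete scheme, with control constraints and $L^2$ data. These three extensions are left open in \cite{GM}.
\item A matching lower bound, up to oscillation. Both bounds are uniform in the trust coefficient and in the ratio of time step to mesh size.
\item A bound for the initial state in which the temporal indicator of the interval $(t_{i-1},t_i)$ carries the extra factor $(t_i-t_{i-1})/\sqrt{t_i}$.
\end{itemize}

\section*{Data availability statement}
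All examples are analytical. No data or code were used.

\section{Introduction}
\subsection{Problem statement and objective}
Let $\Omega\subset\R^d$ be a bounded domain and $\Omega_T=(0,T)\times\Omega$. We are given observations $\yd\in L^2(\Omega_T)$, a background guess $\yb\in L^2(\Omega)$, a source $f\in L^2(\Omega_T)$ and a trust coefficient $\alpha>0$. The 4D-var problem asks for the minimizer $u$ of
\begin{subequations}\label{eq:problem}
\begin{equation}
J(v)=\frac12\|y(v)-\yd\|^2_{L^2(\Omega_T)}+\frac\alpha2\|v-\yb\|^2_{L^2(\Omega)}
\end{equation}
over a nonempty closed convex set $\Uad\subseteq L^2(\Omega)$, where $y=y(v)$ solves
\begin{equation}
y_t+\A y=f\ \text{ in }\Omega_T,\qquad y=0\ \text{ on }(0,T)\times\partial\Omega,\qquad y(0)=v .
\end{equation}
\end{subequations}
Here $\A y=-\nabla\cdot(A\nabla y)+a_0y$ is self-adjoint, coercive and independent of time.

For $\Uad=L^2(\Omega)$ and smooth data, Gr\"a\ss le and Marquardt \cite{GM} showed that the adjoint state $p$ solves a boundary value problem for $-p_{tt}+\A^2p=f-\yd_t-\A\yd$. They put $q=\A p$ and approximated $p$ by a function $p^k$ that is piecewise linear on a time grid with intervals $I_i$ of length $\tau_i$. Their main estimate \cite[Theorem 4.2, Corollary 4.3]{GM} is
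\begin{equation}\label{eq:GM}
\|(p-p^k)_t\|^2_{L^2(\Omega_T)}+\|q-q^k\|^2_{L^2(\Omega_T)}+\|(p-p^k)(0)\|^2_{L^2(\Omega)}\le C\eta_{\rm GM}^2,
\end{equation}
where $\eta_{\rm GM}^2=\sum_i\tau_i^2\|g\|^2_{L^2(I_i\times\Omega)}$ and $g=f-\yd_t-\A\yd+p^k_{tt}-\A q^k$. Space is not discretized in \eqref{eq:GM}, so its use in computations rests on a heuristic assumption \cite[Remark 4.5]{GM}. No lower bound is given, and Example~\ref{ex:notefficient} shows that no uniform one holds.

Our first objective is a two-sided estimate for the fully discrete scheme. Theorem~\ref{thm:main} gives a computable $\eta$ with
\[
E\le C(\eta+\osc),\qquad \eta\le C(E+\osc),
\]
where $E$ dominates the first two terms of \eqref{eq:GM} and contains the control error, and $\osc$ collects oscillation terms. The constant is independent of $\alpha$, $\Uad$, the data and the step sizes. We need a convex polytope, piecewise polynomial coefficients with Lipschitz $A$, a shape regular mesh and comparable neighboring time steps. For the time discretization alone, only the last condition is needed.

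The usual powers of the mesh size $h$ cannot be used as residual weights here (Example~\ref{ex:weights}). We instead weight the part of a spatial residual that oscillates in time with frequency $\omega$ by powers of $\min(h,\omega^{-1/2})$. The resulting norms can be evaluated exactly by solving scalar ordinary differential equations.

Our second objective is a sharper bound for the initial state, which is the actual output of the assimilation. Theorem~\ref{thm:initial} provides one. In the setting of \eqref{eq:GM} with homogenized data and comparable neighboring steps, it replaces the weight $\tau_i^2$ in the bound for $\|(p-p^k)(0)\|^2$ by $\tau_i^4/t_i$.

\subsection{Paper organization}
Section~\ref{sec:framework} fixes the notation and states the fourth order problem in a form that needs no regularity of the data. Section~\ref{sec:discrete} introduces the discretization and shows that the error is equivalent to two residual quantities. Section~\ref{sec:estimate} makes these quantities computable, proves the two theorems and ends with examples.

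\subsection{Related work}
The closest work is \cite{GM}. It adapts the reformulation and the temporal error estimates developed for distributed control in \cite{GHZ,AGH}. A residual estimator for a space-time discretization of such a reformulation, again for distributed control, is studied in \cite{Ibr}. Different, least-squares discretizations come with a-posteriori error control for parabolic control problems \cite{FK,GS} and for data assimilation without a background term \cite{DSW}. The dependence of a-posteriori bounds on the regularization parameter is analyzed for general linear-quadratic problems in \cite{GKVW}. For the forward heat equation, lower bounds in norms without a time derivative have typically required a relation between $\tau$ and $h^2$; see \cite{Ver98b,ESV} and the survey \cite{Smears}. Optimality of space-time adaptivity for the forward problem is treated in \cite{FGN}. We know of no earlier two-sided estimate for the scheme of \cite{GM}.

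We use several known ideas. The weak form \eqref{eq:weak} is of $LL^*$ type \cite{CMMR}, and the control is discretized variationally \cite{Hinze}. Cut-off weights and thin bubble functions come from reaction-diffusion problems \cite{Ver98a}. Auxiliary stationary problems serve as temporal indicators in \cite{Ver05}, and estimates are derived frequency by frequency for time-periodic problems in \cite{LRW}. Our conforming correction of the discrete adjoint state is a relative of the elliptic reconstruction \cite{MN}. The operator in Lemma~\ref{lem:smooth} is an enriching operator in the sense of \cite{BS}. The weights in Theorem~\ref{thm:initial} come from duality and parabolic smoothing, as in \cite{EJ}.

\section{Framework for optimal control via initial condition}\label{sec:framework}
\subsection{Notation and governing dynamics}
Let $H=L^2(\Omega)$ and $V=H^1_0(\Omega)$. We write $(\cdot,\cdot)$, $\|\cdot\|$ for the inner product and norm of $H$, and add the subscript $T$ for $L^2(\Omega_T)$. The coefficients $A$, $a_0$ are bounded, $A$ is symmetric and uniformly positive definite, and
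\[
a(v,w)=\int_\Omega A\nabla v\cdot\nabla w+a_0vw\,\mathrm dx
\]
is coercive on $V$. We put $\|v\|_V^2=a(v,v)$. The operator $\A$ has domain $D(\A)\subset V$ and an orthonormal basis of eigenfunctions $\varphi_n$ with eigenvalues $0<\lambda_1\le\lambda_2\le\dots$. It extends to a map $H\to D(\A)^*$.

The symbols $\lesssim$ and $\simeq$ hide constants that depend only on $\Omega$, the coefficients, a lower bound for $T$, and the following parameters from Section~\ref{sec:mixed}: the degree $r$, the step ratio $\kappa$ and the shape regularity of the mesh.

Define
\[
Z=\{w\in H^1(0,T;H)\cap L^2(0,T;D(\A))\mid w(T)=0\},\qquad \tn{w}^2=\|w_t\|_T^2+\|\A w\|_T^2,
\]
and $\D w=-w_t+\A w$. Further, let
\[
(G\xi)(t)=\frac{\sinh((T-t)\A)}{\sinh(T\A)}\,\xi,\qquad \Lambda=2\A\,(1-e^{-2T\A})^{-1}.
\]

\begin{lemma}\label{lem:basic}
The map $\D:Z\to L^2(\Omega_T)$ is bijective. For $w\in Z$ and $\xi\in V$ we have
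\begin{gather}
\|\D w\|_T^2=\tn{w}^2+\|w(0)\|_V^2,\qquad \|w(0)\|_V\le\tn w,\label{eq:Dnorm}\\
(G\xi)(0)=\xi,\qquad\tn{G\xi}\lesssim\|\xi\|_V,\qquad (\D w,\D G\xi)_T=\langle\Lambda\xi,w(0)\rangle.\label{eq:G}
\end{gather}
\end{lemma}
\begin{proof}
We expand in the $\varphi_n$ and consider one scalar coefficient with eigenvalue $\lambda$. The identity $-2\lambda\int_0^Tw'w\dt=\lambda w(0)^2$ gives \eqref{eq:Dnorm}. Bijectivity follows by solving the scalar equations and summing with \eqref{eq:Dnorm}. A coefficient $w$ of $G\xi$ satisfies
\begin{equation}\label{eq:decay}
w''=\lambda^2w,\qquad |w(t)|\le e^{-\lambda t}|w(0)|,\qquad |w'(t)|\lesssim\lambda e^{-\lambda t}|w(0)|,
\end{equation}
which gives the bound in \eqref{eq:G}. Finally, $\D G\xi=e^{-t\A}\Lambda\xi$ solves the homogeneous state equation, and integration by parts gives the last identity.
\end{proof}

\subsection{Reformulation of the optimality system}
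Problem \eqref{eq:problem} has a unique solution $u$. Together with its state $y$, it satisfies
\[
\D p=y-\yd,\qquad p\in Z,\qquad u=\mathbb P[\yb-p(0)/\alpha],
\]
where $\mathbb P$ is the projection of $H$ onto $\Uad$; see \cite[Chapter III]{Lions} or \cite[Theorem 2.1]{GM}. We test the state equation with $w\in Z$ and insert $y=\yd+\D p$. This gives the weak fourth order problem
\begin{equation}\label{eq:weak}
(\yd+\D p,\D w)_T=(f,w)_T+(\mathbb P[\yb-p(0)/\alpha],w(0))\qquad\forall w\in Z.
\end{equation}
No derivative falls on the data. For $\xi_j\in H$ and $u_j=\mathbb P[\yb-\xi_j/\alpha]$, the variational inequality for $\mathbb P$ yields
\begin{equation}\label{eq:monotone}
\alpha\|u_1-u_2\|^2\le-(u_1-u_2,\xi_1-\xi_2).
\end{equation}
Hence the operator in \eqref{eq:weak} is Lipschitz continuous and strongly monotone, and $p$ is its only solution. We put $q=\A p$.

\section{Space-time discretization of the fourth order problem}\label{sec:discrete}
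\subsection{Mixed formulation}\label{sec:mixed}
Let $0=t_0<\dots<t_N=T$, $I_i=(t_{i-1},t_i)$, $\tau_i=t_i-t_{i-1}$ and $\tau_{\min}=\min_i\tau_i$. We assume
\begin{equation}\label{eq:ratio}
\kappa^{-1}\le\tau_{i+1}/\tau_i\le\kappa\qquad(1\le i<N)
\end{equation}
for some $\kappa\ge1$. We fix a degree $r\ge1$ and consider two settings.
\begin{description}
\item[(SD) Semi-discrete.] We take $V_h=D(\A)$, $\A_h=\A$ and $P_h=\mathrm{id}$. There is no further assumption on $\Omega$ or the coefficients.
\item[(FD) Fully discrete.] The domain is a convex polytope with a conforming, shape regular simplicial mesh. (For $d=1$ this means that neighboring elements have comparable lengths.) The matrix $A$ is Lipschitz continuous, and $A$, $a_0$ are polynomials of degree at most $r$ on each element. The space $V_h\subset V$ consists of the continuous piecewise affine functions, $P_h$ is the $L^2$ projection onto $V_h$, and $\A_h:V_h\to V_h$ is given by $(\A_hv,w)=a(v,w)$.
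\end{description}
In (FD) we denote elements by $K$ and interior faces by $F$. We write $h_K=\operatorname{diam}K$ and $h|_K=h_K$, and $h_F$ is the larger diameter of the two elements at $F$. By convexity \cite[Theorem 3.2.1.2]{Gris},
\begin{equation}\label{eq:H2}
D(\A)=H^2(\Omega)\cap V,\qquad\|\A v\|\simeq|v|_{H^2(\Omega)} .
\end{equation}

Let $\bar f,\bar y\in L^2(\Omega_T)$ be any approximations of $f,\yd$ that are polynomials of degree at most $r$ in $t$ on each $I_i$. In (FD) they are also polynomials of degree at most $r$ in $x$ on each $K$. Let $Z_h$ be the space of continuous $V_h$-valued functions that are affine on each $I_i$ and vanish at $T$. Put $\D_hw=-w_t+\A_hw$.

\begin{definition}[Discrete problem]
Find $p_h\in Z_h$ such that, with $u_h=\mathbb P[\yb-p_h(0)/\alpha]$,
\begin{equation}\label{eq:scheme}
(\bar y+\D_hp_h,\D_hw)_T=(\bar f,w)_T+(u_h,w(0))\qquad\forall w\in Z_h.
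\end{equation}
Then set $q_h=\A_hp_h-(\mathrm{id}-P_h)\bar y$ and $y_h=\bar y-(p_h)_t+q_h=P_h\bar y+\D_hp_h$.
\end{definition}

By \eqref{eq:monotone}, the solution exists and is unique. In (FD), the function $q_h$ is characterized by $q_h+\bar y\in V_h$ and $(q_h,v)=a(p_h,v)$ for $v\in V_h$, and \eqref{eq:scheme} reads
\[
((p_h)_t,w_t)_T+\int_0^Ta(q_h+\bar y,w)\dt+a(p_h(0),w(0))=(\bar f,w)_T+(\bar y,w_t)_T+(u_h,w(0)).
\]
For $\Uad=H$ and a continuous piecewise linear $\bar y$, this is the piecewise linear discretization of the mixed problem \cite[(23)]{GM}. The semi-discrete solution of \cite{GM} solves \eqref{eq:scheme} in the setting (SD). If $\bar f,\bar y$ are the $L^2$ projections of the data, then $p_h$ and $u_h$ are the same as for exact data.

\subsection{Error and residuals}
At the initial time we use the mutually dual norms
\[
\|v\|_\alpha^2=\alpha\|v\|^2+\|v\|^2_{V^*},\qquad
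\|\xi\|^2_{\alpha,*}=\min_{\xi=\xi_1+\xi_2}\big(\|\xi_1\|_V^2+\alpha^{-1}\|\xi_2\|^2\big).
\]
The first is equivalent to the norm induced by the Hessian $\alpha+\Lambda^{-1}$ of $J$. With $e=p-p_h$, our error measure is
\begin{equation}\label{eq:E}
E^2=\|e_t\|_T^2+\|q-q_h\|_T^2+\|u-u_h\|_\alpha^2+\|e(0)\|_{\alpha,*}^2 .
\end{equation}
The first two terms form the norm used in \cite{GM}. Since $\alpha\|u-u_h\|\le\|e(0)\|\le\sqrt T\|e_t\|_T$, they dominate the other two with a constant depending on $\alpha$ and $T$. The last two terms are thus needed only to make the lower bound uniform. We also note that
\begin{equation}\label{eq:ydiff}
y-y_h=(\yd-\bar y)-e_t+(q-q_h).
\end{equation}

In (SD) let $\bar u_h=u_h$. In (FD) let $\bar u_h$ be the elementwise $L^2$ projection of $u_h$ onto polynomials of degree $r$. The oscillation is
\[
\osc=\|\yd-\bar y\|_T+\|f-\bar f\|_{Z^*}+\|u_h-\bar u_h\|_{V^*}.
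\]
Its last term is $\lesssim\|h(u_h-\bar u_h)\|$ in (FD), and it depends only on $\yb$ if $\Uad=H$.

The two residual quantities are the functional
\[
R(w)=(\bar f,w)_T+(\bar u_h,w(0))-(y_h,\D w)_T\qquad(w\in Z)
\]
and the nonconformity
\begin{equation}\label{eq:NC}
\NC^2=\min_{\sigma:\ p_h+\sigma\in Z}\Big(\|\sigma_t\|_T^2+\alpha^{-1}\|\sigma(0)\|^2+\|\A(p_h+\sigma)-q_h\|_T^2\Big).
\end{equation}
In (SD) we have $\NC=0$. The next result does not use \eqref{eq:ratio}.

\begin{proposition}\label{prop:equiv}
In both settings,
\begin{gather}
E\lesssim\|R\|_{Z^*}+\NC+\osc,\qquad \|R\|_{Z^*}+\NC\lesssim E+\osc,\label{eq:equiv}\\
\alpha\|u-u_h\|\lesssim\sup_{0\ne\xi\in D(\A)}\frac{R(G\xi)}{\|\A\xi\|}+(1+\sqrt\alpha)\,\NC+\osc.\label{eq:goal}
\end{gather}
\end{proposition}
\begin{proof}
Let $\sigma$ be the minimizer in \eqref{eq:NC}. Put $\tilde p=p_h+\sigma$, $\tilde e=p-\tilde p\in Z$ and $e_u=u-u_h$. By \eqref{eq:weak},
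\begin{equation}\label{eq:erroreq}
(\D\tilde e,\D w)_T-(e_u,w(0))=\tilde R(w):=(f,w)_T+(u_h,w(0))-(\yd+\D\tilde p,\D w)_T
\end{equation}
for $w\in Z$. We have $\yd+\D\tilde p-y_h=(\yd-\bar y)-\sigma_t+(\A\tilde p-q_h)$, so \eqref{eq:Dnorm} gives
\begin{equation}\label{eq:Rtilde}
\|\tilde R-R\|_{Z^*}\lesssim\NC+\osc .
\end{equation}
From \eqref{eq:monotone}, $e=\tilde e+\sigma$ and $\|\sigma(0)\|\le\sqrt\alpha\,\NC$ we obtain
\begin{equation}\label{eq:mono2}
\alpha\|e_u\|^2\le-(e_u,\tilde e(0))+\sqrt\alpha\,\NC\,\|e_u\| .
\end{equation}

\emph{Upper bound.} Let $\Theta=\|R\|_{Z^*}+\NC+\osc$. We take $w=\tilde e$ in \eqref{eq:erroreq} and use \eqref{eq:Rtilde}, \eqref{eq:mono2} and Young's inequality. This gives $\tn{\tilde e}^2+\alpha\|e_u\|^2\lesssim\Theta^2$. Taking $w=G\xi$ then gives $|(e_u,\xi)|\lesssim\Theta\|\xi\|_V$ for all $\xi\in V$, so $\|e_u\|_\alpha\lesssim\Theta$. The other terms of $E$ are bounded by means of
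\[
e_t=\tilde e_t+\sigma_t,\qquad q-q_h=\A\tilde e+(\A\tilde p-q_h),\qquad\|e(0)\|^2_{\alpha,*}\le\|\tilde e(0)\|_V^2+\alpha^{-1}\|\sigma(0)\|^2 .
\]

\emph{Lower bound.} By \eqref{eq:weak},
\begin{equation}\label{eq:Rerr}
R(w)=(y-y_h,\D w)_T-(f-\bar f,w)_T-(u-\bar u_h,w(0)).
\end{equation}
With \eqref{eq:ydiff} and \eqref{eq:Dnorm}, this gives $\|R\|_{Z^*}\lesssim E+\osc$. Next, let $e(0)=\xi_1+\xi_2$ be the splitting that attains $\|e(0)\|_{\alpha,*}$. The function $e-G\xi_1$ is admissible in \eqref{eq:NC} and has initial value $\xi_2$. Hence
\[
\NC\lesssim\|e_t\|_T+\|q-q_h\|_T+\tn{G\xi_1}+\alpha^{-1/2}\|\xi_2\|\lesssim E .
\]

\emph{Proof of \eqref{eq:goal}.} Let $\xi=\Lambda^{-1}e_u$, so that $\|\xi\|_V\lesssim\|\A\xi\|\le\|e_u\|/2$. With $w=G\xi$, equations \eqref{eq:erroreq} and \eqref{eq:G} give
\[
-(e_u,\tilde e(0))=-\tilde R(G\xi)-(e_u,\Lambda^{-1}e_u)\le|\tilde R(G\xi)| .
\]
We insert this in \eqref{eq:mono2}, apply \eqref{eq:Rtilde} and divide by $\|e_u\|$.
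\end{proof}

\section{A-posteriori error estimation in space and time}\label{sec:estimate}
\subsection{The estimator}\label{sec:def}
Integration by parts in time gives
\begin{equation}\label{eq:Rrep}
R(w)=\sum_{i=1}^N\Big(\int_{I_i}\langle g,w\rangle\dt+(m_{i-1},w(t_{i-1}))\Big),
\end{equation}
where
\[
g|_{I_i}=\bar f-(y_h)_t-\A y_h,\qquad m_i=y_h(t_i^-)-y_h(t_i^+),\qquad y_h(t_0^-):=\bar u_h .
\]
In (FD) we have $g(t)\in V^*$, and $R$ extends continuously to the functions in $H^1(0,T;H)\cap L^2(0,T;V)$ that vanish at $T$. In both settings, \eqref{eq:scheme} says that
\begin{equation}\label{eq:galerkin}
R(w)=0\qquad\forall w\in Z_h .
\end{equation}

\paragraph{Temporal indicators.} For $v\in V_h$ let $b(v)=\|\A v\|^2$ in (SD) and $b(v)=\sum_Fh_F^{-1}\|\jump{\nabla v}\|_F^2$ in (FD), where $\jump\cdot$ is the jump across $F$. Define
\begin{equation}\label{eq:etai}
\eta_i^2=\int_{I_i}\sup_{0\neq v\in V_h}\frac{\langle g(t),v\rangle^2}{\tau_i^{-2}\|v\|^2+b(v)}\dt+\sup_{0\ne v\in V_h}\frac{(m_{i-1},v)^2}{\tau_i^{-1}\|v\|^2+\|v\|_V^2}.
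\end{equation}

\paragraph{Spatial indicators.} In (SD) we set $\eta_y=\eta_p=0$. In (FD), let $\rho=q_h-\A p_h$, which vanishes on $V_h$ at each time. Both $g(t)$ and $\rho(t)$ are functionals of the form
\begin{equation}\label{eq:form}
\ell(v)=\sum_K(\ell_K,v)_K+\sum_F(\ell_F,v)_F
\end{equation}
with polynomials $\ell_K,\ell_F$ of degree at most $r+1$. Explicitly,
\begin{align*}
g_K&=\bar f-(y_h)_t+\nabla\cdot(A\nabla y_h)-a_0y_h,& g_F&=-\jump{A\nabla y_h\cdot n},\\
\rho_K&=q_h+\nabla\cdot(A\nabla p_h)-a_0p_h,&\rho_F&=-\jump{A\nabla p_h\cdot n},
\end{align*}
where $\jump{\,\cdot\,n}$ is the sum of the two outward normal components. We put $R_K=g_K+\sum_{i<N}m_i|_K\,\delta_{t_i}$, with Dirac masses $\delta_{t_i}$.

Let $Y$ be $L^2(K)$ or $L^2(F)$ and $W(Y)=\{v\in H^1(0,T;Y)\mid v(T)=0\}$. For a length $s>0$, a functional $\gamma$ on $W(Y)$ and a function $\varrho\in L^2(0,T;Y)$, define
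\begin{align*}
\Phi_s(\gamma)^2&=\sup_{0\ne v\in W(Y)}\frac{\gamma(v)^2}{\int_0^T\|v_t\|_Y^2+s^{-4}\|v\|_Y^2\dt},\\
\Psi_s(\varrho)^2&=\min_{v\in W(Y)}\Big(s^4\alpha^{-1}\|v(0)\|_Y^2+\int_0^Ts^4\|v_t\|_Y^2+\|v-\varrho\|_Y^2\dt\Big).
\end{align*}
Let $s_{F,j}=2^{-j}h_F$, and let $L_F$ be the least $j\ge0$ with $s_{F,j}^2\le\tau_{\min}$. Then set
\begin{align*}
\eta_y^2&=\sum_K\Phi_{h_K}(R_K)^2+\sum_F\sum_{j=0}^{L_F}s_{F,j}^{-1}\,\Phi_{s_{F,j}}(g_F)^2,\\
\eta_p^2&=\sum_K\Psi_{h_K}(\rho_K)^2+\sum_F\sum_{j=0}^{L_F}s_{F,j}^{-1}\,\Psi_{s_{F,j}}(\rho_F)^2 .
\end{align*}
The total estimator is
\begin{equation}\label{eq:eta}
\eta^2=\sum_{i=1}^N\eta_i^2+\eta_y^2+\eta_p^2 .
\end{equation}

\begin{remark}[Evaluation]
In (FD), expanding $g|_{I_i}$ in Legendre polynomials reduces $\eta_i$ to $r+2$ sparse linear systems on $V_h$. For $\Phi_s$ and $\Psi_s$ we expand in an orthonormal polynomial basis on $K$ or $F$. This leaves scalar boundary value problems for $-v''+s^{-4}v$ whose data are piecewise polynomials and point masses. Their solutions are polynomials plus exponentials on each $I_i$, and the nodal values solve a tridiagonal system. Each value of $\Phi_s$ or $\Psi_s$ is therefore obtained exactly in $O(N)$ operations.
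\end{remark}

\subsection{Estimates in time}
For $z\in Z$ put
\[
|z|_i^2=\int_{I_i}\tau_i^{-2}\|z\|^2+\|\A z\|^2\dt+\tau_i^{-1}\|z(t_{i-1})\|^2+\|z(t_{i-1})\|_V^2 .
\]
Nodal interpolation is not stable in these seminorms. We therefore interpolate only those eigenmodes that the local step resolves.

\begin{lemma}[Interpolation in time]\label{lem:interp}
For each $w\in Z$ there is $v\in Z$, affine on every $I_i$, such that $z=w-v$ satisfies $\sum_i|z|_i^2\lesssim\tn w^2$. If $w=G\xi$ with $\xi\in D(\A)$, then also $\sum_it_i\tau_i^{-2}|z|_i^2\lesssim\|\A\xi\|^2$.
\end{lemma}
\begin{proof}
All quantities are sums over eigenmodes, so let $w$ be a scalar coefficient with eigenvalue $\lambda$. Put $n_i^2=\int_{I_i}(w')^2+\lambda^2w^2\dt$. For $0\le i<N$ let $v(t_i)=w(t_i)$ if $\lambda\tau_{i+1}\le1$, and $v(t_i)=0$ otherwise. Let $v(T)=0$. We claim that
\begin{equation}\label{eq:local}
|z|_i\lesssim n_i,\qquad\text{and}\qquad|z|_i\lesssim\min(1,\lambda\tau_i)\,n_i\quad\text{if }w''=\lambda^2w .
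\end{equation}

Suppose $\lambda\tau_i\le1/\kappa$. By \eqref{eq:ratio}, $z$ vanishes at both ends of $I_i$. Hence $|z|_i\lesssim\tau_i^{-1}\|z\|_{I_i}$, which is bounded by $\|w'\|_{I_i}$ and, if $w''=\lambda^2w$, also by $\tau_i\|w''\|_{I_i}\le\lambda\tau_in_i$.

Suppose $\lambda\tau_i>1/\kappa$. Then
\[
\lambda\max_{\bar I_i}w^2\le\lambda\tau_i^{-1}\|w\|_{I_i}^2+2\lambda\|w\|_{I_i}\|w'\|_{I_i}\lesssim n_i^2 .
\]
If $v\not\equiv0$ on $I_i$, then $\lambda\tau_i\le\kappa$, so $\lambda^2\|v\|^2_{I_i}\le\kappa\lambda\max_{\bar I_i}w^2$. Since $\tau_i^{-1}\le\kappa\lambda$, we get $|z|_i\lesssim n_i$. This proves \eqref{eq:local}.

Summation gives the first assertion. It also gives $v\in L^2(0,T;D(\A))$, hence $v\in Z$. For the second assertion we use $t_1\tau_1^{-2}\min(1,\lambda\tau_1)^2\le\lambda$, and $t_i\le(1+\kappa)t_{i-1}$ for $i\ge2$. With \eqref{eq:decay},
\[
\sum_it_i\tau_i^{-2}|z|_i^2\lesssim\int_0^T(\lambda+\lambda^2t)\big((w')^2+\lambda^2w^2\big)\dt\lesssim\lambda^2w(0)^2 .\qedhere
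\]
\end{proof}

Let $\tilde I_1=[0,t_1)$ and $\tilde I_i=(t_{i-2},t_i)$ for $i\ge2$. Let $Z_i$ consist of the functions in $Z$ that vanish outside $\tilde I_i$. The spaces $Z_i$ with indices of equal parity are orthogonal, so
\begin{equation}\label{eq:overlap}
\sum_i\|R\|^2_{Z_i^*}\le2\|R\|^2_{Z^*}.
\end{equation}

\begin{lemma}[Lower bound in time]\label{lem:lowtime}
For $1\le i\le N$,
\[
\hat\eta_i^2:=\int_{I_i}\|(\tau_i^{-2}+\A^2)^{-1/2}g\|^2\dt+\|(\tau_i^{-1}+\A)^{-1/2}m_{i-1}\|^2\lesssim\|R\|^2_{Z_i^*}.
\]
\end{lemma}
\begin{proof}
Both sides are sums over eigenmodes. Fix one mode, let $M$ be its dual norm on the right, and put $\mu=\min(\tau_i,1/\lambda)$. We must show $\mu\|g\|_{I_i}+\mu^{1/2}|m_{i-1}|\lesssim M$.

Let $I$ be a grid interval in $\tilde I_i$ and $\chi$ its quadratic bubble. We test \eqref{eq:Rrep} with $\chi g$. As $g|_I$ is a polynomial,
\[
\|g\|_I^2\lesssim M(\tau_i^{-1}+\lambda)\|g\|_I,\qquad\text{so}\qquad\mu\|g\|_{\tilde I_i}\lesssim M .
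\]
Next we test with the hat function of height one and half-width $\mu/\kappa$ centered at $t_{i-1}$. This gives $|m_{i-1}|\lesssim\mu^{-1/2}M+\mu^{1/2}\|g\|_{\tilde I_i}\lesssim\mu^{-1/2}M$.
\end{proof}

\subsection{Estimates in space}
Throughout this subsection we are in the setting (FD). For piecewise $H^2$ functions let
\[
[z]_h^2=\sum_K\sum_{k=0}^2h_K^{2k-4}|z|^2_{H^k(K)} .
\]
Let $\Pi_h:H\to V_h$ be the Cl\'ement operator with zero boundary values, built from local $L^2$ projections onto affine functions \cite{Clement}. Its standard properties, together with \eqref{eq:H2} and the trace inequality, give
\begin{equation}\label{eq:clement}
\|\Pi_hv\|\lesssim\|v\|,\qquad\|\Pi_hv\|_V\lesssim\|v\|_V,\qquad b(\Pi_hv)\lesssim[v-\Pi_hv]_h^2\lesssim\|\A v\|^2
\end{equation}
for $v$ in $H$, $V$ and $D(\A)$, respectively. We also need an operator in the opposite direction.

\begin{lemma}[Smoothing]\label{lem:smooth}
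For $v\in V_h$ there is $S_hv\in D(\A)$ with $\|S_hv\|\lesssim\|v\|$ and $\|\A S_hv\|^2+[v-S_hv]_h^2\lesssim b(v)$.
\end{lemma}
\begin{proof}
For each vertex $x$, let $\beta_x$ be its hat function and $h_x$ the diameter of its patch. The sets $\{\beta_x\ge1/(d+1)\}$ cover $\bar\Omega$. Choose a smooth cut-off that equals one on this set and is supported within distance $ch_x$ of it. Since $\Omega$ is convex, $\beta_x$ has Lipschitz constant $\lesssim1/h_x$ on $\bar\Omega$. For small $c$, the support of the cut-off in $\bar\Omega$ therefore lies in $\{\beta_x>0\}$. Dividing by the sum of the cut-offs, we obtain a smooth partition of unity $(\psi_x)$ with $|D^k\psi_x|\lesssim h_x^{-k}$ for $k\le2$.

We choose affine functions $\pi_x$ as follows.
\begin{itemize}[nosep]
\item If $x$ is interior, $\pi_x$ extends $v|_K$ for some $K\ni x$.
\item If all boundary faces containing $x$ lie in one hyperplane, $\pi_x$ extends $v|_K$ for an element $K$ with such a face.
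\item Otherwise $\pi_x=0$.
\end{itemize}
Then $\pi_x(x)=v(x)$, and $\pi_x$ vanishes on all boundary faces containing $x$. Moreover,
\begin{equation}\label{eq:gradjump}
|\nabla(v-\pi_x)|\lesssim\sum_{F\ni x}|\jump{\nabla v}_F|\qquad\text{on the patch of }x .
\end{equation}
In the first two cases this holds because any two elements of the patch are joined by a chain of faces containing $x$. In the third case, $\nabla v$ equals $c_1n_1$ and $c_2n_2$ on elements of the patch, where $n_1,n_2$ are non-parallel normals of facets of $\Omega$. Thus $|c_1|\lesssim|c_1n_1-c_2n_2|$, and the same chain argument applies.

Let $S_hv=\sum_x\psi_x\pi_x$. This function is smooth and vanishes on $\partial\Omega$. Since $S_hv-v=\sum_x\psi_x(\pi_x-v)$, estimate \eqref{eq:gradjump} gives
\[
\sum_{k=0}^2h_K^{2k-4}|S_hv-v|^2_{H^k(K)}\lesssim\sum_{F\cap K\ne\emptyset}h_F^{-1}\|\jump{\nabla v}\|^2_F .
\]
Summation and \eqref{eq:H2} prove the second bound. The case $k=0$ and an inverse inequality prove the first.
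\end{proof}

For a frequency $\omega\ge0$ let $\|v\|_\omega^2=\omega^2\|v\|^2+\|\A v\|^2$ on $D(\A)$, with dual norm $\|\cdot\|_{\omega,*}$. Put $\mu_K=\min(h_K,\omega^{-1/2})$ and $\mu_F=\min(h_F,\omega^{-1/2})$. For $\ell$ as in \eqref{eq:form}, define
\[
|\ell|_\omega^2=\sum_K\mu_K^4\|\ell_K\|_K^2+\sum_F\mu_F^3\|\ell_F\|_F^2 .
\]

\begin{lemma}[Fixed frequency]\label{lem:freq}
Uniformly in $\omega\ge0$, the following hold.
\begin{enumerate}[label=(\roman*),nosep]
\item $|\ell(v-\Pi_hv)|\lesssim|\ell|_\omega\|v\|_\omega$ for $v\in D(\A)$.
\item $|\ell|_\omega\lesssim\|\ell\|_{\omega,*}$.
\item $\ell(v)^2\lesssim\|\ell\|^2_{\omega,*}\,(\omega^2\|v\|^2+b(v))$ for $v\in V_h$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $F\subset\partial K$ and $0<\mu\lesssim h_K$, the trace and interpolation inequalities
\[
\|z\|_F^2\lesssim h_K^{-1}\|z\|_K^2+\|z\|_K\|\nabla z\|_K,\qquad\|\nabla z\|_K\lesssim\mu^{-1}\|z\|_K+\mu|z|_{H^2(K)}
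\]
give $\|z\|_F^2\lesssim\mu^{-1}\|z\|_K^2+\mu^3|z|^2_{H^2(K)}$. Since $\mu_F\simeq\mu_K$ and $\mu_K^{-4}\le\omega^2+h_K^{-4}$, every piecewise $H^2$ function $z\in V$ satisfies
\begin{equation}\label{eq:pair}
\ell(z)^2\lesssim|\ell|_\omega^2\big(\omega^2\|z\|^2+[z]_h^2\big).
\end{equation}
With \eqref{eq:clement}, this proves (i).

For (ii), let $\chi_K\in H^2_0(K)$ be the squared product of the barycentric coordinates and $v=\sum_K\mu_K^4\chi_K\ell_K$. Put $Q^2=\sum_K\mu_K^4\|\ell_K\|_K^2$. Norm equivalence for polynomials gives $\ell(v)\gtrsim Q^2$, and $\mu_K^2(\omega+h_K^{-2})\le2$ gives $\|v\|_\omega\lesssim Q$. Hence $Q\lesssim\|\ell\|_{\omega,*}$.

For a face $F$, use tangential and normal coordinates $(x',x_n)$ centered at its barycenter. Let $\chi\ge0$ be a smooth even cut-off with $\chi=1$ near $0$. Its support is chosen so small, depending on the shape regularity, that
\[
v_F=\mu_F^3\,\ell_F(x')\,\chi(|x'|/h_F)\,\chi(x_n/\mu_F)
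\]
is supported in the interior of the union of the two elements at $F$. Then
\[
(\ell_F,v_F)_F\gtrsim\mu_F^3\|\ell_F\|_F^2,\qquad\|v_F\|\lesssim\mu_F^{7/2}\|\ell_F\|_F,\qquad|v_F|_{H^2}\lesssim\mu_F^{3/2}\|\ell_F\|_F .
\]
Put $v=\sum_Fv_F$ and $\tilde Q^2=\sum_F\mu_F^3\|\ell_F\|_F^2$. The supports have bounded overlap, so $\|v\|_\omega\lesssim\tilde Q$ and $|\sum_K(\ell_K,v)_K|\lesssim Q\tilde Q$. Therefore $\tilde Q^2\lesssim(\|\ell\|_{\omega,*}+Q)\tilde Q$, which proves (ii).

For (iii), write $\ell(v)=\ell(S_hv)+\ell(v-S_hv)$ and apply Lemma~\ref{lem:smooth}, \eqref{eq:pair} and (ii).
\end{proof}

We now sum over the frequencies. We first show that the sums over $j$ in $\eta_y$ and $\eta_p$ may be extended to infinity.

\begin{lemma}[Small scales]\label{lem:small}
If $s^2\le\tau_{\min}$, then, with norms in $L^2(0,T;L^2(F))$ and $L^2(F)$,
\[
\Phi_s(g_F)^2\simeq s^4\|g_F\|^2,\qquad\Psi_s(\rho_F)^2\simeq s^4\|(\rho_F)_t\|^2+\min(s^4/\alpha,s^2)\,\|\rho_F(0)\|^2 .
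\]
Consequently, replacing $L_F$ by $\infty$ changes $\eta_y$ and $\eta_p$ by at most a constant factor.
\end{lemma}
\begin{proof}
The upper bound for $\Phi_s$ is the Cauchy--Schwarz inequality. For the lower bound we test with $g_F$ times the quadratic bubbles of the $I_i$.

The function $\varrho=\rho_F$ is continuous, piecewise affine in time and zero at $T$. The choices $v=\varrho$ and $v=\varrho-(1-t/s^2)_+\varrho(0)$ give the upper bound for $\Psi_s$. Conversely, let $v\in W(L^2(F))$. Integrating $\varrho_t=v_t+(\varrho-v)_t$ against the bubble of $I_i$ gives
\[
\|\varrho_t\|_{I_i}\lesssim\|v_t\|_{I_i}+\tau_i^{-1}\|\varrho-v\|_{I_i},
\]
so $s^4\|\varrho_t\|^2\lesssim s^4\|v_t\|^2+\|\varrho-v\|^2$. The trace inequality on $(0,s^2)$ gives
\[
\min(s^4/\alpha,s^2)\|\varrho(0)\|^2\lesssim s^4\alpha^{-1}\|v(0)\|^2+\|\varrho-v\|^2+s^4\|(\varrho-v)_t\|^2 .
\]
These two estimates prove the lower bound.

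Finally, after division by $s$, both right-hand sides in the lemma decrease at least by the factor $2$ when $s$ is halved. Hence the terms with $j>L_F$ are controlled by the term with $j=L_F$.
\end{proof}

\begin{lemma}[Spatial indicators]\label{lem:space}
We have $\eta_p\simeq\NC$, $\eta_y\lesssim\|R\|_{Z^*}$, and $|R(w-\Pi_hw)|\lesssim\eta_y\tn w$ for $w\in Z$.
\end{lemma}
\begin{proof}
For every $\omega>0$,
\begin{equation}\label{eq:weights}
\frac1{\omega^2+h_K^{-4}}\simeq\mu_K^4,\qquad\sum_{j\ge0}\frac{s_{F,j}^{-1}}{\omega^2+s_{F,j}^{-4}}\simeq\sum_{j\ge0}\min\big(s_{F,j}^3,\ s_{F,j}^{-1}\omega^{-2}\big)\simeq\mu_F^3 .
\end{equation}
Indeed, the terms of the last sum decay geometrically away from $s_{F,j}\simeq\mu_F$.

Let $(\theta_k)$ be the orthonormal basis of $L^2(0,T)$ that diagonalizes $\int_0^T(v')^2\dt$ on $W(\R)$, with eigenvalues $\omega_k^2>0$. For $w=\sum_k\theta_kw_k\in Z$ we have $\tn w^2=\sum_k\|w_k\|^2_{\omega_k}$. The functionals $R_k(v)=R(\theta_kv)$ have the form \eqref{eq:form}, and
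\[
\|R\|_{Z^*}^2=\sum_k\|R_k\|^2_{\omega_k,*},\qquad\Phi_s(\gamma)^2=\sum_k\frac{\|\gamma(\theta_k\,\cdot\,)\|_{Y}^2}{\omega_k^2+s^{-4}} .
\]
By \eqref{eq:weights} and Lemma~\ref{lem:small}, $\eta_y^2\simeq\sum_k|R_k|^2_{\omega_k}$. Lemma~\ref{lem:freq}(ii) now gives $\eta_y\lesssim\|R\|_{Z^*}$. Lemma~\ref{lem:freq}(i) and $R(w-\Pi_hw)=\sum_kR_k(w_k-\Pi_hw_k)$ give the last assertion.

For $\eta_p$ we use the orthonormal basis $(\vartheta_k)$ that diagonalizes $\int_0^T(v')^2\dt+\alpha^{-1}v(0)^2$ on $W(\R)$, with eigenvalues $\nu_k^2>0$. Let $\rho_k=\int_0^T\vartheta_k\rho\dt$. In \eqref{eq:NC} we have $\A(p_h+\sigma)-q_h=\A\sigma-\rho$. The minimization thus decouples in the basis $\vartheta_k\varphi_n$ into scalar problems
\[
\min_{x\in\R}\big(\nu^2x^2+(\lambda x-c)^2\big)=\frac{\nu^2c^2}{\nu^2+\lambda^2}.
\]
The minimization in $\Psi_s$ decouples in the same way. Hence
\[
\NC^2=\sum_k\nu_k^2\|\rho_k\|^2_{\nu_k,*},\qquad\Psi_s(\varrho)^2=\sum_k\frac{\nu_k^2\,\|\int_0^T\vartheta_k\varrho\dt\|_Y^2}{\nu_k^2+s^{-4}} .
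\]
By \eqref{eq:weights} and Lemma~\ref{lem:small}, $\eta_p^2\simeq\sum_k\nu_k^2|\rho_k|^2_{\nu_k}$. Each $\rho_k$ vanishes on $V_h$, so Lemma~\ref{lem:freq}(i) and (ii) give $|\rho_k|_{\nu_k}\simeq\|\rho_k\|_{\nu_k,*}$. These constants are uniform in the frequency, and hence in $\alpha$.
\end{proof}

\subsection{Two-sided error estimate}
\begin{theorem}\label{thm:main}
Let $f,\yd\in L^2(\Omega_T)$, $\yb\in L^2(\Omega)$ and $\alpha>0$, and let $\Uad$ be nonempty, closed and convex. Assume \eqref{eq:ratio} and one of the settings (SD), (FD). Then the error \eqref{eq:E} and the estimator \eqref{eq:eta} satisfy
\begin{equation}\label{eq:main}
E\le C(\eta+\osc),\qquad\eta\le C(E+\osc).
\end{equation}
The temporal indicators obey the local bound
\begin{equation}\label{eq:locallow}
\eta_i\le C\big(\|y-y_h\|_{L^2(\tilde I_i;H)}+\tau_i\|f-\bar f\|_{L^2(\tilde I_i;H)}\big)
\end{equation}
for $i\ge2$. For $i=1$, the term $C\|u-\bar u_h\|_{V^*}$ has to be added. The constant $C$ depends only on $\Omega$, the coefficients, $r$, $\kappa$, the shape regularity and a lower bound for $T$.
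\end{theorem}
\begin{proof}
In (SD) we set $\Pi_h=\mathrm{id}$. Let $w\in Z$ and take $v$, $z$ from Lemma~\ref{lem:interp}. Since $\Pi_hv\in Z_h$, \eqref{eq:galerkin} gives $R(\Pi_hw)=R(\Pi_hz)$. From \eqref{eq:Rrep}, \eqref{eq:etai} and \eqref{eq:clement} we obtain
\begin{equation}\label{eq:timeupper}
|R(\Pi_hw)|\lesssim\sum_i\eta_i|z|_i .
\end{equation}
Lemmas~\ref{lem:interp} and~\ref{lem:space} now give $\|R\|_{Z^*}+\NC\lesssim\eta$. The upper bound follows from Proposition~\ref{prop:equiv}.

For the lower bound we claim $\eta_i\lesssim\hat\eta_i$. In (SD) the two quantities are equal. In (FD), the first term of \eqref{eq:etai} is bounded by Lemma~\ref{lem:freq}(iii) with $\ell=g(t)$ and $\omega=1/\tau_i$. The second term is bounded because $V_h\subset V$. Lemma~\ref{lem:lowtime} therefore gives
\[
\eta_i\lesssim\|R\|_{Z_i^*}.
\]
With \eqref{eq:overlap} and Lemma~\ref{lem:space} we get $\eta\lesssim\|R\|_{Z^*}+\NC$, and Proposition~\ref{prop:equiv} completes the proof of \eqref{eq:main}.

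For \eqref{eq:locallow} we insert $w\in Z_i$ in \eqref{eq:Rerr}. We use $\|w\|_T\lesssim\tau_i\|w_t\|_T$, and $w(0)=0$ if $i\ge2$.
\end{proof}

\subsection{Error estimate for the initial state}
In (SD) let $\zeta=0$. In (FD) let $\zeta$ be the explicit residual
\[
\zeta=\Big(\int_0^T\sum_Kh_K^4\|g_K\|_K^2+\sum_Fh_F^3\|g_F\|_F^2\dt\Big)^{1/2}+\sum_{i=0}^{N-1}\|h^2m_i\| .
\]

\begin{theorem}\label{thm:initial}
Under the assumptions of Theorem~\ref{thm:main}, and with the same dependence of the constant,
\[
\alpha\|u-u_h\|\le C\bigg[\Big(\sum_{i=1}^N\frac{\tau_i^2}{t_i}\,\eta_i^2\Big)^{1/2}+\zeta+(1+\sqrt\alpha)\,\eta_p+\osc\bigg].
\]
If $\Uad=L^2(\Omega)$, the left-hand side equals $\|p(0)-p_h(0)\|$.
\end{theorem}
\begin{proof}
Let $\xi\in D(\A)$ and $w=G\xi$. By \eqref{eq:timeupper} and the second assertion of Lemma~\ref{lem:interp},
\[
|R(\Pi_hw)|\lesssim\Big(\sum_i\frac{\tau_i^2}{t_i}\eta_i^2\Big)^{1/2}\|\A\xi\| .
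\]
In (FD) we apply Lemma~\ref{lem:freq}(i) with $\omega=0$ to $g(t)$ and to each $m_i$ in \eqref{eq:Rrep}. We have $\|\A w\|_T\lesssim\|\A\xi\|$ by \eqref{eq:G}, and $\|\A w(t_i)\|\le\|\A\xi\|$ by \eqref{eq:decay}. Hence $|R(w-\Pi_hw)|\lesssim\zeta\|\A\xi\|$. The claim follows from \eqref{eq:goal} and $\NC\simeq\eta_p$.
\end{proof}

\begin{corollary}\label{cor:graded}
In the setting (SD) with $t_i=T(i/N)^2$,
\[
\alpha\|u-u_h\|\lesssim\frac{\sqrt T}{N}\,\eta+\osc .
\]
\end{corollary}
\begin{proof}
This grid satisfies \eqref{eq:ratio} with $\kappa=3$, and $\tau_i^2/t_i\le4T/N^2$.
\end{proof}

\begin{remark}[Comparison with \eqref{eq:GM}]\label{rem:compare}
The estimates of \cite{GM} are proved for the homogenized problem, that is, for (SD) with $\yd=\bar y=0$, $\yb=0$ and $\Uad=H$. In (SD), our upper bounds never use that $\bar f$ is a polynomial. We may therefore take $\bar f=f$, so that $\osc=0$ and $g$ is the residual in \eqref{eq:GM}.

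Suppose that $\eta_{\rm GM}<\infty$, and let $\phi_i$ be the hat function of $t_i$. By \eqref{eq:galerkin}, $m_i=-\int_0^Tg\phi_i\dt$. Thus $R(w)=(g,w-\sum_iw(t_i)\phi_i)_T$ and $\|R\|_{Z^*}\le\eta_{\rm GM}/\pi$. Proposition~\ref{prop:equiv} then recovers \eqref{eq:GM} on every grid. Under \eqref{eq:ratio} we also get $\eta_i\lesssim\tau_i\|g\|_{L^2(\tilde I_i;H)}$. So $\eta\lesssim\eta_{\rm GM}$, and Theorem~\ref{thm:initial} gives
\[
\|p(0)-p_h(0)\|^2\lesssim\sum_{i=1}^N\frac{\tau_i^4}{t_i}\,\|g\|^2_{L^2(I_i\times\Omega)} .
\]
\end{remark}

\subsection{Examples}
In all examples $\Uad=H$, $\bar f=f$, $\bar y=\yd$ and $\osc=0$.

\begin{example}[The estimator $\eta_{\rm GM}$ is not efficient]\label{ex:notefficient}
Consider (SD) on a uniform grid with step $\tau$, and let $\yd=0$, $\yb=0$, $f=\varphi_n$. Then $g=f-\A^2p_h$ is a multiple of $\varphi_n$. It is nonzero because $p_h(T)=0$. By Remark~\ref{rem:compare}, $\sum_i\|m_i\|^2\lesssim\tau\|g\|_T^2$. For $\lambda_n\tau\ge1$, Theorem~\ref{thm:main} therefore gives
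\[
E^2\lesssim\eta^2\lesssim(\lambda_n^{-2}+\tau\lambda_n^{-1})\|g\|_T^2\lesssim(\lambda_n\tau)^{-1}\eta_{\rm GM}^2 .
\]
Hence $\eta_{\rm GM}/E\to\infty$ as $n\to\infty$.
\end{example}

\begin{example}[Weights depending only on $h$ are not efficient]\label{ex:weights}
Consider (FD) with fixed mesh, fixed $T$ and a uniform time step $\tau$. Fix $0\ne v\in V_h$, and let $\gamma$ be piecewise affine with $\gamma(t_i)=\sin(i\pi/2)$. Take
\[
\yb=0,\qquad\yd=\gamma v,\qquad f=\gamma'v+\gamma\A_hv .
\]
Then $p_h=0$, $q_h=0$, $y_h=\gamma v$, $m_i=0$ and $g=\gamma(\A_hv-\A v)$. In particular $\eta_i=\eta_p=0$.

The primitive of $\gamma$ is bounded by $\tau$, so $\Phi_s(g_K)+\Phi_s(g_F)\le C\min(s^2,\tau)$ with $C$ independent of $s$ and $\tau$. Thus $E^2\lesssim\eta_y^2=O(\tau^{3/2})$ as $\tau\to0$. In contrast, the classical face term $\sum_Fh_F^3\int_0^T\|g_F\|_F^2\dt$ is positive and independent of $\tau$.
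\end{example}

\begin{example}[Sharpness of Corollary~\ref{cor:graded}]
Consider (SD) with $f=\yd=0$ and $\yb=\varphi_1$. Here constants may depend on $\alpha$ and $T$. By \eqref{eq:G}, $p=G(\Lambda+\alpha^{-1})^{-1}\varphi_1$, which is a nonzero multiple of $\sinh(\lambda_1(T-t))\varphi_1$. Galerkin orthogonality for the symmetric form $B(v,w)=(\D v,\D w)_T+\alpha^{-1}(v(0),w(0))$ gives
\[
\|e(0)\|\ge(\varphi_1,e(0))=B(e,e)\ge\|e_t\|_T^2 .
\]
On $[0,T/2]$ the coefficient of $p_{tt}$ is bounded away from zero, while $(p_h)_t$ is piecewise constant. Hence
\[
\|e_t\|_T^2\ge c\sum_i|I_i\cap(0,T/2)|^3\ge c\,(T/2)^3N^{-2}
\]
on \emph{every} grid with $N$ intervals. On the grid $t_i=T(i/N)^2$, C\'ea's lemma and Theorem~\ref{thm:main} give $\eta\le C/N$. Corollary~\ref{cor:graded} then yields $\|e(0)\|\le CN^{-2}$, which is the best possible order.

The indicator of \cite[Remark 4.7]{GM}, which uses only $f$ and $\yd$, vanishes in this example. It is therefore not an upper bound for the error.
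\end{example}

\section{Conclusion and outlook}
Under the assumptions of Section~\ref{sec:mixed}, the fully discrete elliptic formulation of 4D-var has a computable estimator that is equivalent to the error up to oscillation. The equivalence is uniform in the trust coefficient, the control constraints and the ratio of time step to mesh size. The $\eta_i$ can be used to mark time intervals, and the contributions to $\eta_y$ and $\eta_p$ to mark spatial elements, without the heuristic assumption of \cite{GM}. If only the initial state matters, Theorem~\ref{thm:initial} suggests marking by $\tau_i^2\eta_i^2/t_i$.

We have not proved convergence of such an adaptive cycle, and Theorem~\ref{thm:initial} is an upper bound only. Partial observations, non-convex domains in the fully discrete case, and spatial meshes that change in time are not covered.

\end{document}
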